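# Relaxed Barrier Stochastic Gradient Descent Beyond the Classical Step Size Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic gradient descent with sampled affine constraints and a relaxed logarithmic barrier whose curvature exceeds the classical limit of two over the step size. We show that convergence is then decided by the angles between constraints that meet. For step sizes of order $k^{-\alpha}$ and barrier parameters of order $k^{-\beta}$ with $\beta>\alpha$, a nondegenerate minimizer attracts the iterates if and only if $\beta<2\alpha$ and no two active normals have a negative inner product. Otherwise the probability of convergence is zero from every initial point. For $\beta=\alpha$ we replace the classical limit by a strictly weaker copositivity condition, show that its constant is sharp, and find the exact threshold for two constraints.

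## I. Introduction

Problems with very many constraints call for methods that inspect one constraint per iteration. Such methods have been built from random projections [2]–[4], from penalty functions [5], [6], and, by Dimitrieski, Cao and Ebenbauer [1], from a relaxed logarithmic barrier. Adaptive sampling for these methods is studied in [7].

At a violated constraint with normal $a_j$, the barrier step is essentially a projection with relaxation parameter $\omega=\gamma_k\|a_j\|^2/\delta_k$, where $\gamma_k$ is the step size and $\delta_k$ the barrier parameter. Since [8], [9], such steps have been analyzed for $\omega\le2$, the range in which they do not move away from feasible points. Within this range, the benefit of wide corners is known from [10], [11]. Random relaxations above $2$ are allowed in [12], provided that a weighted conditional mean of $\omega(2-\omega)$ is non-negative, which excludes a constant $\omega>2$. The penalty in [6] avoids the issue by having bounded slope. The theorem of [1] assumes $\delta_k\ge\delta_\infty>0$, so that $\omega\to0$.

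Yet one successful experiment in [1] uses $\gamma_k=0.3k^{-0.8}$, $\delta_k=10^{-6}+5k^{-1.3}$ and $\|a_j\|^2\ge100$. There $\omega$ rises above $1000$ and stays above $2$ for $9\cdot10^8$ iterations. This raises a question that, to our knowledge, has not been studied: *for which problems does the algorithm converge if the barrier stays too stiff for the step size forever?*

The main contribution of this paper is an answer in terms of the off-diagonal entries of the Gram matrix of the constraints. For $\omega\to\infty$ we obtain a necessary and sufficient condition for each nondegenerate problem. For constant $\omega$ we obtain a sharp worst-case condition, which also extends the random projection method of [3] to relaxations above $2$.

Section II contains the results and the main proofs, Section III gives examples, and Section IV concludes. Technical estimates are proved in Section V.

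*Notation:* We write $\overline{1:m}=\{1,\dots,m\}$ and $z^+=\max(z,0)$, and $\|\cdot\|$ is the Euclidean norm. The samples drawn before step $k$ generate $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The positive constants $c,C$ may change from line to line, but depend neither on $k$ nor on the initial index $k_0$.

## II. Problem Statement and Main Results

We consider
$$\min\ f(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad g_j(x)=a_j^\top x+b_j\le0,\quad j\in\overline{1:m},\tag{1}$$
under the assumptions of [1].

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2.** All $a_j$ are nonzero, and the feasible set $\mathbb X$ has non-empty interior.

Let $x^*$ be the minimizer of (1) and $\lambda$ a vector of Lagrange multipliers. We put
$$J(x)=\{j:g_j(x)=0\},\qquad J=J(x^*),\qquad G_{jl}=a_j^\top a_l,\qquad D(x)=\max_jg_j(x)^+.$$

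The relaxed barrier $B$ of [1] has derivative $B'(z,\delta)=-\delta/z$ for $z<-\delta$ and $B'(z,\delta)=2+z/\delta$ otherwise. Hence
$$0\le B'(z,\delta)-z^+/\delta\le2,\qquad -zB'(z,\delta)\le\delta.\tag{2}$$
The algorithm reads, for $k\ge k_0\geq1$,
$$X_{k+1}=X_k-\gamma_k\nabla f_{i_k}(X_k)-t_ka_{j_k},\qquad t_k=\gamma_kB'(g_{j_k}(X_k),\delta_k).\tag{3}$$

**Assumption 3.** The pairs $(i_k,j_k)$ are independent and uniform on $\overline{1:n}\times\overline{1:m}$.

We use power laws as in the experiments of [1], but with $\delta_\infty=0$:
$$\gamma_k=\bar\gamma k^{-\alpha},\qquad\delta_k=\bar\delta k^{-\beta},\qquad\bar\gamma,\bar\delta>0,\quad0<\alpha\le1,\quad\beta\ge\alpha.$$
Define $\tau_k=\gamma_k/\delta_k$, $\tau=\lim\tau_k\in(0,\infty]$, $h_k=\gamma_k\tau_k$ and $D_k=D(X_k)$. By (2),
$$X_{k+1}=X_k-p_ka_{j_k}+w_k,\qquad p_k=\tau_kg_{j_k}(X_k)^+,\qquad\|w_k\|\le C\gamma_k(1+\|X_k-x^*\|).\tag{4}$$
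Thus a violation of size $\gamma_k$ causes a jump of size $h_k$.

**Definition 1.** For $\tau<\infty$, let $G^\tau$ be the matrix $G$ with each diagonal entry replaced by $\min(G_{jj},2/\tau)$. A set $I\subseteq\overline{1:m}$ is *$\tau$-admissible* if $u^\top G^\tau u>0$ for all nonzero $u\ge0$ supported in $I$. It is *$\infty$-admissible* if this holds for every finite $\tau$, that is, if $G_{jl}\ge0$ for all $j,l\in I$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha\le\beta<2\alpha$.*

*a) If $\overline{1:m}$ is $\tau$-admissible, then $X_k\to x^*$ a.s. for every $k_0$ and every initial point.*

*b) Let $J(x)$ be $\tau$-admissible for all $x\in\mathbb X$ with $\|x-x^*\|\le R$. Then, for each initial point in $\mathbb X$ at distance less than $R$ from $x^*$, we have $X_k\to x^*$ with probability at least $1-C/k_0$.*

*If $\alpha<1$, then with the same probabilities*
$$\|X_k-x^*\|^2=O(h_k\log k),\qquad\frac1N\sum_{k=N}^{2N}D_k=O(\delta_N).\tag{5}$$

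For small $R$, part b) only requires that $J$ be admissible.

The classical condition $\tau\max_j\|a_j\|^2\le2$ gives $G^\tau=G$. Every $J(x)$ with $x\in\mathbb X$ is then admissible, since $a_j^\top(x-z)>0$ for $j\in J(x)$ and any interior point $z$. Admissibility is an open condition in $\tau$, so b) goes strictly beyond the classical limit on every problem.

For the converse we require a nondegenerate minimizer on the boundary.

**Assumption 4.** The set $J$ is neither empty nor all of $\overline{1:m}$. The normals $a_j$, $j\in J$, are linearly independent. Each $j\in J$ satisfies $\lambda_j>0$ and $\min_ia_j^\top\nabla f_i(x^*)\ne0$.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\beta>\alpha$. If $\beta\ge2\alpha$, or if $G_{jl}<0$ for some $j,l\in J$, then $\mathbb P(X_k\to x^*)=0$ for every $k_0$ and every initial point.*

Theorems 1 and 2 settle the case $\beta>\alpha$ under Assumption 4. Now let $\beta=\alpha$, $\|a_j\|=1$ and $\tau\ge2$. Then $I$ is admissible if and only if $\tau\rho(I)<2$, where
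$$\rho(I)=\max\Big\{-\sum_{j\ne l}G_{jl}u_ju_l:\ u\ge0,\ \|u\|=1,\ \operatorname{supp}u\subseteq I\Big\}.$$
Call a problem *unstable* if the algorithm, started at $x^*$ itself, satisfies $\liminf_{k_0\to\infty}\mathbb P(\|X_k\|\to\infty)>0$.

**Theorem 3.** *Let $\beta=\alpha$ and $\tau>2$, and consider problems with unit normals that satisfy Assumptions 1–3.*

*a) For every $\bar\rho>2/\tau$ there is an unstable problem with $\rho(\overline{1:m})\le\bar\rho$.*

*b) Let two constraints form a wedge of opening angle $\theta\in(0,\pi/2)$, so that $G_{jl}=-\cos\theta$. If $\tau<2/(1-\sin\theta)$, Theorem 1 remains valid with this pair counted as admissible. If $\tau>2/(1-\sin\theta)$, there is an unstable problem on the planar wedge of angle $\theta$.*

The threshold in b) is the time reverse of the known threshold for inelastic collapse [13]. For $\theta=\pi/3$ it gives the three-particle constant $1/(\tau-1)=7-4\sqrt3$.

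Theorem 3 is proved in Appendix 3. The other proofs use three lemmas. The first is known, and the other two are proved in Appendix 1.

**Lemma 1** (see [14]). *Let $Y_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable. Almost surely on $\{\sum_k\mathbb E_kY_k=\infty\}$, we have $\sum_{k\le N}Y_k/\sum_{k\le N}\mathbb E_kY_k\to1$.*

**Lemma 2.** *Let $\tau<\infty$ and let $I$ be $\tau$-admissible. Consider any finite sequence $x_{k+1}=x_k-p_ka_{j_k}+w_k$, $k\geq0$, with $p_k=\tau g_{j_k}(x_k)^+$, in which $p_k>0$ only for $j_k\in I$. Then*
$$\sum_kp_k\le C\Big(D(x_0)+\sum_k\|w_k\|\Big),$$
*where $C$ depends only on $G$ and $\tau$. Consequently, the path length and all $D(x_k)$ obey a bound of the same form.*

Lemma 2 replaces nonexpansiveness. It is similar in spirit to the oscillation inequality for the Skorokhod problem [15].

**Lemma 3.** *Almost surely on $\{X_k\to x^*\}$, we have $\sum_{k\le N}\min(\tau_kD_k,1)=O(\sum_{k\le N}\gamma_k)$.*

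Finally, the *window* at $k$ consists of the $\lceil2m\log k\rceil$ steps starting with step $k$. It is *complete* if every constraint is sampled in it. This fails with probability at most $m/k^2$.

### Proof of Theorem 1

The idea is to bound the violations first, and then to absorb the overshoot using an interior point.

We treat both parts together. Let $k_0$ be large and $D_{k_0}\le R\gamma_{k_0}$. In case a), assume for now that $R\ge1$ and $\|X_{k_0}-x^*\|\le R/2$. In that case, neither the constants nor the required size of $k_0$ will depend on $R$ or on the initial point.

Let $\sigma$ be the first time with $\|X_k-x^*\|>R$, so that $\|w_k\|\le CR\gamma_k$ for $k<\sigma$. We work on the event that all windows are complete, which has probability at least $1-C/k_0$.

In case a), put $I_k=\overline{1:m}$. In case b), put $I_k=\{j:g_j(X_k)\ge-\eta\}$. For small $\eta>0$, this set is admissible whenever $k<\sigma$ and $D_k\le\eta$. Otherwise, letting $\eta\to0$ and using compactness, we would find a feasible point in the ball whose active set is not admissible.

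**Step 1:** We show that
$$D_k\le CR\gamma_k\log k,\qquad k_0\le k\le\sigma.\tag{6}$$

*Case $\tau=\infty$.* Suppose that (6) holds up to a time $k<\sigma$. We claim that for all $l$,
$$g_l(X_{k+1})\le g_l(X_k)^+\,\mathbf 1\{l\ne j_k\}+CR\gamma_k.\tag{7}$$
For $l=j_k$ this follows from (4) and $\tau_k\|a_l\|^2\ge1$. For other $l\in I_k$, note that $p_k>0$ implies $j_k\in I_k$, so $p_kG_{lj_k}\ge0$. A constraint $l\notin I_k$ remains satisfied, since the step has length $O(h_k\log k)=o(1)$.

Now iterate (7) from the last time $l$ was sampled, or from $k_0$ if there is none. This involves $O(\log k)$ steps and gives (6) at time $k+1$. The resulting constant does not depend on the one in the induction hypothesis.

*Case $\tau<\infty$.* Split time into blocks of $\nu$ consecutive windows, with $\nu$ chosen below. In a block $[k,k')$, the norms $\|w_i\|$ with $i<\sigma$ sum to at most $P_k=C\nu R\gamma_k\log k$.

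Suppose that $D_k=O(P_k)$. Lemma 2 applies with $I=I_k$ as long as no other constraint is violated. It bounds the path length by $C(D_k+P_k)$, which in case b) is too short to reach any other constraint. Hence the lemma applies to the whole block, up to time $\sigma$, and there $D_i\le C(D_k+P_k)$.

If $k'\le\sigma$, then in one of the $\nu$ windows the $p_i$ sum to at most $C(D_k+P_k)/\nu$. Let this window start at time $l$. The constraint most violated at time $l$ is sampled at some time $i$ in the window, so
$$D_l\le p_i/\tau+C\|X_i-X_l\|\le CD_k/\nu+CP_k.$$
Applying Lemma 2 again on $[l,k')$ gives $D_{k'}\le C'D_k/\nu+C'P_k$, with $C'\geq1$ independent of $\nu$. Fix $\nu\ge2C'$. Since $P_{k'}/P_k\to1$, the bound $D_k\le4C'P_k$ passes from each block to the next. This proves (6).

**Step 2:** Choose $z$ with $\|z-x^*\|\le CR$ and $g_j(z)\le-cR$ for all $j$. In case b), any interior point will do. In case a), let $u$ minimize $u^\top Gu$ over the probability simplex. Then $(Gu)_j\ge u^\top Gu>0$ for all $j$, and we take $z=x^*-R\sum_ju_ja_j$.

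For $y\in\{x^*,z\}$ and $k<\sigma$, relations (2), (3) and $\delta_k\le C\gamma_k$ give
$$\|X_{k+1}-y\|^2\le\|X_k-y\|^2-2\gamma_k\nabla f_{i_k}(X_k)^\top(X_k-y)+2t_kg_{j_k}(y)+Ct_k^2+CR^2\gamma_k^2.$$
Define
$$\varepsilon_k=C_1h_k\log k,\qquad e_k=\frac{\|X_k-x^*\|^2}{R^2},\qquad V_k=e_k+\varepsilon_k\frac{\|X_k-z\|^2}{R^2}.$$
By (6), $t_k\le CRh_k\log k$. For large $C_1$, the term $2\varepsilon_kt_kg_{j_k}(z)\le-2cR\varepsilon_kt_k$ therefore absorbs the terms $Ct_k^2$. For large $k_0$, the sequence $\varepsilon_k$ is decreasing and at most $1$.

Strong convexity and the KKT conditions give
$$\nabla f(X_k)^\top(X_k-x^*)\ge\mu\|X_k-x^*\|^2-\|\lambda\|_1D_k.$$
Combining these estimates, we obtain
$$V_{k+1}\le V_k-2\mu\gamma_ke_k+C\gamma_k\varepsilon_k+\gamma_k\zeta_k,\qquad k<\sigma,\tag{8}$$
where $\zeta_k=2R^{-2}(\nabla f-\nabla f_{i_k})(X_k)^\top(X_k-x^*)\mathbf 1\{k<\sigma\}$ satisfies $\mathbb E_k\zeta_k=0$ and $\zeta_k^2\le Ce_k$.

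By Hoeffding's lemma, for small $c$ and each $l$, the process
$$\exp\Big(\frac c{\gamma_l}\sum_{i=l}^{k-1}\gamma_i(\zeta_i-\mu e_i)\Big),\qquad k\ge l,$$
is a supermartingale. The probability that it ever exceeds $l^2$ is at most $l^{-2}$. Outside a further event of probability $C/k_0$, summing (8) thus gives
$$e_k\le e_l+C\varepsilon_l-\sum_{i=l}^{k-1}\gamma_i(\mu e_i-C\varepsilon_i),\qquad k_0\le l<k\le\sigma.\tag{9}$$

**Step 3:** Split time into intervals $[k,k')$ on which $1\le\mu\sum\gamma_i\le2$. By (9), $e_{i'}\le e_i+C\varepsilon_k$ for $k\le i\le i'\le\min(k',\sigma)$. If $k'\le\sigma$, inserting $e_i\ge e_{k'}-C\varepsilon_k$ into (9) gives
$$e_{k'}\le e_k/2+C\varepsilon_k.$$
Hence $e_k\le e_{k_0}+C\varepsilon_{k_0}<1$ for all $k\le\sigma$. So $\sigma=\infty$ and $e_k\to0$.

If $\alpha<1$, then $\varepsilon_{k'}/\varepsilon_k\to1$, and so $e_k=O(\varepsilon_k)$. Moreover, $\tau_kD_k\le1$ eventually, and Lemma 3 gives $\tau_N\sum_{k=N}^{2N}D_k=O(N\gamma_N)$. This proves b), including (5).

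For a), condition on $\mathcal F_K$ and apply the above from time $K$, with $R=\max(1,2\|X_K-x^*\|,D_K/\gamma_K)$. The conclusions hold with probability at least $1-C/K$, and $K$ can be arbitrarily large. ∎

This proof uses (2) only through the bounds $t_k\ge0$, $|t_k-p_k|\le CR\gamma_k$ and $-t_kg_{j_k}(X_k)\le CR^2\gamma_k^2$. For constant $\tau$, they also hold for $t_k=\tau g_{j_k}(X_k-\gamma_k\nabla f_{i_k}(X_k))^+$. With unit normals, this is the random projection method of [3] with relaxation $\tau$, so Theorem 1 covers that method too.

### Proof of Theorem 2

A convergent path must eventually avoid all states from which a few unlucky samples would eject it. We show that it cannot do so.

Let $U$ be a small closed ball around $x^*$ on which the inactive constraints hold strictly. Throughout, $k$ is large. We say that $j$ is *in contact* at time $k$ if $g_j(X_k)\ge-\gamma_k$. If $j_k$ is not in contact, then $t_k\le\delta_k=o(\gamma_k)$ by (2). A step is *idle* if $j_k\notin J$.

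Let $J_1=\{j\in J:\min_ia_j^\top\nabla f_i(x^*)<0\}$ and $J_0=J\setminus J_1$. The set $J_1$ is non-empty, because $\sum_j\lambda_ja_j^\top\nabla f(x^*)=-\|\nabla f(x^*)\|^2<0$. By Assumption 4, the following holds in $U$:

- For $j\in J_1$, an idle step with a suitable $i$ raises $g_j$ by at least $c\gamma_k$.
- For $l\in J_0$, the gradient part of every step lowers $g_l$ by at least $c\gamma_k$.

Each sequence of $\nu$ samples has conditional probability $(nm)^{-\nu}$. By Lemma 1, applied along residue classes modulo $\nu$, an outcome that is reachable within $\nu$ steps at infinitely many times a.s. occurs infinitely often. Hence almost every path converging to $x^*$ has the following property.

**(S)** For every $\nu$ and all large $k$, no sequence of $\nu$ samples applied to $X_k$ at time $k$ leaves $U$.

Steps 1–4 hold almost surely on $\{X_k\to x^*\}$.

**Step 1: Each $j\in J$ is in contact infinitely often.** Restrict $G$ and $\lambda$ to $J$, and put $s_k=(g_j(X_k))_{j\in J}$ and $y_k=G^{-1}s_k$. Let $\mathbf e_j$ be the coordinate vector for $j\in J$, and zero otherwise. For $X_k\in U$,
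$$y_{k+1}-y_k=\gamma_k\xi_k-t_k\mathbf e_{j_k},\qquad\|\xi_k\|\le C,\qquad\|\mathbb E_k\xi_k-\lambda\|\le C(\|X_k-x^*\|+\tau_k^{-1}).\tag{10}$$
Suppose that $j$ is eventually never in contact. Then (10) and Lemma 1, applied to $\gamma_k(\xi_{k,j}+C)\mathbf 1\{X_k\in U\}$, give $y_{N,j}/\sum_{k<N}\gamma_k\to\lambda_j>0$. This contradicts $y_N\to0$.

**Step 2: The case $\beta\ge2\alpha$.** At a contact of $j\in J_1$, take $\nu$ idle steps that raise $g_j$, and then sample $j$. The last step has length at least $(c\nu-1)h_k\|a_j\|-O(\gamma_k)$. Since $h_k$ is bounded away from zero, this exceeds the diameter of $U$ for a fixed large $\nu$, contradicting (S).

From now on, $\beta<2\alpha$ and some active pair has a negative inner product.

**Step 3: Ricochets.** Fix $M\ge1$. Let $j\in J_1$ and $l\in J$ satisfy $G_{jl}<0$. We claim that at all large times with $-\gamma_k\le g_j(X_k)\le\gamma_k\sqrt{\tau_k}$,
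$$g_l(X_k)+|G_{jl}|\,\tau_kg_j(X_k)^+\le-Mh_k.\tag{11}$$
Suppose not. Take $\nu$ idle steps, which raise $g_j$ to at least $g_j(X_k)^++(c\nu-1)\gamma_k$, and then sample $j$. Afterwards,
$$g_l\ge\big(|G_{jl}|(c\nu-1)-M-o(1)\big)h_k,\qquad g_j\ge-Ch_k\sqrt{\tau_k}.$$
For a fixed large $\nu$, we have reached a state with $g_l=v\ge h_k$ and $g_j\ge-C\sqrt{\tau_k}\,v$.

Sampling $l$ now gives $g_j\ge|G_{jl}|\tau_kv/2$ and $g_l\ge-2\|a_l\|^2\tau_kv$. This is a state of the same type with $j$ and $l$ exchanged. Alternating the two samples thus multiplies the violation by at least $ck^{\beta-\alpha}$ per step. A number of steps independent of $k$ then leads out of $U$, contradicting (S).

**Step 4: Removing the restrictions in Step 3.** Since $h_k/\gamma_k\to\infty$, Lemma 3 shows that $D_k\le\gamma_k$ infinitely often. From such a time, a fixed number of idle steps leads to a state with $D_k\le C\gamma_k$ in which no member of $J_0$ is in contact. Such states therefore occur at arbitrarily late times. Start from one so late that all subsequent windows are complete.

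We show by induction that, from then on, $D_k\le\gamma_k\sqrt{\tau_k}$ and no member of $J_0$ is in contact. Under this hypothesis, each $l\in J$ falls into one of three cases:

- The constraint $j_k$ is not in contact, and $t_k=o(\gamma_k)$.
- It is in contact and $G_{lj_k}\ge0$, so the barrier step does not raise $g_l$.
- It is in contact and $G_{lj_k}<0$. Then $j_k\in J_1$, and (11) gives $g_l(X_{k+1})\le-h_k+O(\gamma_k)$.

In every case, an index $l\in J_0$ stays out of contact. Using also $\tau_k\|a_l\|^2\ge1$, we get
$$g_l(X_{k+1})\le g_l(X_k)^+\,\mathbf 1\{l\ne j_k\}+C_0\gamma_k,\qquad l\in J.\tag{12}$$
As after (7), this gives $D_{k+1}\le C\gamma_k\log k$, which closes the induction.

Step 1 now forces $J_0=\emptyset$. Let $S_k$ be the event that $X_k\in U$ and that (11) holds for all $j,l\in J$ with $G_{jl}<0$ and $j$ in contact. We have shown that, almost surely on $\{X_k\to x^*\}$, the event $S_k$ occurs for all large $k$. Appendix 2 shows that this has probability zero if $U$ is small and $M$ is large. ∎

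## III. Examples

The following examples are analytical, and no simulations are reported.

*Packing and covering constraints.* If all $a_j$ are entrywise non-negative, or all are entrywise non-positive, Theorem 1a) applies. The algorithm converges almost surely from every point, for all $\bar\gamma,\bar\delta$ and $\alpha\le\beta<2\alpha$. This range contains the exponents $(0.8,1.3)$ used in [1].

*Tangent half-spaces.* The test problems of [1] consist of half-spaces tangent to an ellipsoid. Consider the round version $a_j^\top x\le1$ with $\|a_j\|=1$, and suppose there are enough constraints that $\|x\|\le\sqrt2$ on $\mathbb X$. Each normal active at $x$ makes an angle of at most $\pi/4$ with $x$. Hence every $J(x)$ is $\infty$-admissible, and Theorem 1b) applies for every $R$.

*A triangle.* Let $\mathbb X=\{x_1\ge0,\ x_2\ge0,\ x_1+x_2\le1\}$, with normalized constraints.

- A minimizer at $(0,0)$ is attracting for all $\alpha\le\beta<2\alpha$.
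- A minimizer at $(1,0)$ is attracting for $\beta=\alpha$ and $\tau<4+2\sqrt2$.
- If the minimizer at $(1,0)$ satisfies Assumption 4, every $\beta>\alpha$ gives convergence with probability zero.

## IV. Conclusions and Outlook

The stiffness that relaxed barrier SGD tolerates is set by the corners of the feasible set. If the active normals have non-negative inner products, the barrier parameter may be almost as small as the squared step size. At a nondegenerate minimizer, a single negative inner product rules out every polynomially growing ratio $\gamma_k/\delta_k$.

For a constant ratio, the condition $\tau\rho<2$ is sharp over the class of problems with given $\rho$. It is not necessary for each problem, as Theorem 3b) shows. The exact threshold for a given corner with three or more constraints remains open, as do the equality cases in Theorem 3. We also do not claim that the rates (5) are optimal.

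## V. Appendices

### Appendix 1

*Proof of Lemma 2.* Put $Z=D(x_0)+\max_j\|a_j\|\sum_k\|w_k\|$. Then
$$p_k^2/\tau=p_kg_{j_k}(x_k)\le p_kZ-\sum_{l<k}p_kp_lG_{j_kj_l}.$$
Let $u_j$ and $q_j$ be the sums of $p_k$ and $p_k^2$ over the steps with $j_k=j$. Since all $p_k$ are non-negative, $0\le q_j\le u_j^2$. Summing over $k$ gives
$$2Z\|u\|_1\ge\sum_j\Big(\frac2\tau q_j+G_{jj}(u_j^2-q_j)\Big)+\sum_{j\ne l}G_{jl}u_ju_l\ge u^\top G^\tau u\ge c\|u\|_1^2.$$
The last inequality follows from admissibility and compactness. Thus $\sum_kp_k=\|u\|_1\le2Z/c$. ∎

*Proof of Lemma 3.* Let $z$ be an interior point of $\mathbb X$. Then $a_j^\top(x^*-z)\ge c$ for $j\in J$. On a convergent path only constraints in $J$ are eventually violated, so (4) gives
$$(x^*-z)^\top(X_{k+1}-X_k)\le-cp_k+C\gamma_k.$$
Hence $\sum_{k\le N}p_k=O(\sum_{k\le N}\gamma_k)$. Now apply Lemma 1 to $Y_k=\min(p_k,1)$, for which $\mathbb E_kY_k\ge\min(\tau_kD_k,1)/m$. ∎

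### Appendix 2

The goal is to complete the proof of Theorem 2, whose notation we keep. We use a quadratic drift argument of the kind common in queueing theory [16].

Number the constraints so that $1,2\in J$ and $G_{12}<0$. All estimates hold on $S_k$ for large $k$, with constants that do not change when $U$ shrinks. We write $\Delta$ for the increment from $k$ to $k+1$, and put
$$\bar t_j=\gamma_kB'(s_{k,j},\delta_k)/m,\qquad\bar t=\sum_{j\in J}\bar t_j\ge\tau_kD_k/m.$$

Since $G$ is positive definite, there is $q>0$ with $Gq>0$: perturb a minimizer of $u^\top Gu$ on the simplex. As $q$ and $\lambda$ are positive, both $q^\top s_k$ and $\lambda^\top s_k$ are at most $-c\|s_k\|+CD_k$. For small $\eta>0$, define
$$Q_k=s_k^\top G^{-1}s_k-\eta(q^\top s_k)^2\ge c\|s_k\|^2.$$
Then
$$\Delta Q_k\le2s_k^\top\Delta y_k-2\eta(q^\top s_k)(Gq)^\top\Delta y_k+C\|\Delta y_k\|^2.$$

Insert (10) into the linear part. For small $\eta$ and $U$, the terms containing $\xi_k$ have conditional mean at most $\gamma_k(-c\|s_k\|+CD_k)$. For $j_k\in J$, the terms containing $t_k$ are at most $2\gamma_k\delta_k+t_k(-c\|s_k\|+CD_k)$, by (2). Using $t_k\le\tau_kD_k+2\gamma_k$, we obtain
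$$\mathbb E_k\Delta Q_k\le-c(\gamma_k+\bar t)\|s_k\|+C\gamma_k^2+C\tau_k^2D_k^2.$$
Furthermore, $\Delta(1/h_k)\le C\gamma_k/h_k$ and $Q_k\le C\operatorname{diam}(U)\|s_k\|$. For small $U$, this yields
$$\mathbb E_k\Delta(Q_k/h_k)\le-c\,\bar t\,\|s_k\|/h_k+C\gamma_k+CD_k^2/\delta_k.\tag{13}$$

Next, let $\Psi_k=\sum_{j\in J}\big((s_{k,j}-C_0\gamma_{k-1})^+\big)^2$. On $S_k$, inequality (12) holds for every sample, by (4) and (11). Hence $\mathbb E_k\Psi_{k+1}\le(1-1/m)\|s_k^+\|^2$. We also have $\Psi_k\ge\|s_k^+\|^2-C\gamma_kD_k$. Since $\delta_k/\delta_{k+1}\to1$,
$$\mathbb E_k\Delta(\Psi_k/\delta_k)\le-\frac{D_k^2}{2m\delta_k}+C\bar t.\tag{14}$$
Finally, (10) gives
$$\gamma_k\lambda_j/2-\bar t_j\le\mathbb E_k\Delta y_{k,j}\le2\gamma_k\lambda_j-\bar t_j.\tag{15}$$

We combine these estimates through
$$W_k=\frac{Q_k}{h_k}+C_1\frac{\Psi_k}{\delta_k}+C_2\sum_{j\in J}y_{k,j}-C_3y_{k,1}.$$
Choose $C_1$ to cancel the last term of (13), then $C_2$ to cancel the last term of (14), and then $C_3$ large. By (15),
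$$\mathbb E_k\Delta W_k\le-2\gamma_k+\bar t_1\big(C_3-c\|s_k\|/h_k\big).$$
If constraint $1$ is not in contact, then $\bar t_1=o(\gamma_k)$. If it is, then (11) gives $\|s_k\|\ge Mh_k$. For $M\ge C_3/c$, we conclude that $\mathbb E_k\Delta W_k\le-\gamma_k$ on $S_k$.

At every state, $W_k\ge c\|s_k\|^2/h_k-C\|s_k\|\ge-C$. Fix a large $K$, and let $\sigma$ be the first $k\ge K$ at which $S_k$ fails. Summing the drift inequality gives $\mathbb E\sum_{K\le k<\sigma}\gamma_k\le\mathbb EW_K+C<\infty$. Since $\sum_k\gamma_k=\infty$, we have $\sigma<\infty$ a.s. ∎

### Appendix 3

Here we prove Theorem 3.

**Stability of the wedge.** The point $z$ in the proof of Theorem 1 exists as before, since the Gram matrix of the pair is positive definite. It therefore suffices to prove Lemma 2 for the pair. Let $Z$ be as in Appendix 1.

Group the steps with $p_k>0$ into maximal runs of the same constraint. Let $u_\nu$ be the sum of all $p_k$ belonging to the constraint of run $\nu$, up to the end of that run. Put $u_\nu=0$ for $\nu\le0$.

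Before the last step of run $\nu$, this sum has some value $u\ge u_{\nu-2}$, and the step adds at most $\tau(Z-u+u_{\nu-1}\cos\theta)$. Hence, for all integers $\nu$ up to the last run,
$$u_\nu-\tau\cos\theta\,u_{\nu-1}+(\tau-1)u_{\nu-2}\le\tau Z.\tag{16}$$

Let $\phi_{-1}=0$, $\phi_0=1$ and $\phi_i=\tau\cos\theta\,\phi_{i-1}-(\tau-1)\phi_{i-2}$. For $2<\tau<2/(1-\sin\theta)$ we have $\tau^2\cos^2\theta<4(\tau-1)$. The characteristic roots are then non-real, so there is a first $N$ with $\phi_N\le0$. Multiplying (16) at index $\nu-i$ by $\phi_i$ and summing over $0\le i<N$ gives
$$u_\nu-\phi_Nu_{\nu-N}+(\tau-1)\phi_{N-1}u_{\nu-N-1}\le\tau Z\sum_{i<N}\phi_i.$$
All terms on the left are non-negative, so $u_\nu\le CZ$, as required.

**A criterion for instability.** Index the constraints by $\mathbb Z_m$. Let $d=m$ and $s=g(x)=Ax$, where $G=AA^\top$ is positive definite and circulant with unit diagonal. Define the linear map
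$$(Ts)_j=s_{j+1}-\tau G_{j+1,0}s_0.$$
It describes an unperturbed step at a violated constraint $0$, followed by a shift of the indices.

Let $\mathcal K\subset\{s:s_0=1,\ s_j<0\text{ for }j\ne0\}$ be compact and non-empty. Suppose that for some $\kappa>1$ and all $s\in\mathcal K$,
$$(Ts)_0>\kappa,\qquad Ts/(Ts)_0\in\operatorname{int}\mathcal K,\tag{17}$$
where the interior is relative to $\{s_0=1\}$. We show that some objective makes the problem unstable.

Fix $\bar s\in\operatorname{int}\mathcal K$. Take $n=2$ and $f_i(x)=\frac12\|x-c_i\|^2$, with $Ac_1=\bar s$ and $c_1+c_2=A^\top\mathbf 1$. Then $x^*=0$.

Start at $0$, and suppose that the first $M$ samples equal $(1,1)$. For large $k_0$, after $l\in\overline{1:M}$ of these steps we have $s_1\le-cl\gamma_{k_0}$, so the next $t_k$ is $O(\gamma_{k_0}/l)$ by (2). After $M$ steps, $s=\gamma_{k_0}(M\bar s+O(\log M))$. For a fixed large $M$, this gives $s/s_0\in\mathcal K$ and $s_0\ge M\gamma_{k_0}/2$.

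Divide the remaining time into stages, where stage $\nu\ge1$ ends when constraint $\nu-1\bmod m$ is next sampled. Every stage $\nu$ lasts at most $\nu^{\alpha/2}$ steps with probability
$$\prod_{\nu\ge1}\big(1-(1-1/m)^{\lfloor\nu^{\alpha/2}\rfloor}\big)>0.$$
On this event, suppose that stage $\nu$ starts, in shifted indices, with $s/s_0\in\mathcal K$ and $s_0\ge\kappa^{\nu-1}M\gamma_{k_0}/2$. Up to the first step with $p_k>0$, inclusive, the sum of the $\|w_k\|$ in this stage is at most
$$C\big(\nu^{\alpha/2}\kappa^{-\nu}/M+k_0^{-\alpha/2}\big)s_0.$$
For large $M$ and $k_0$, the factor in front of $s_0$ is small uniformly in $\nu$. Thus only constraint $0$ is violated during the stage, and the stage ends at $Ts$ up to a small relative error.

By (17) and compactness, the hypothesis then holds for stage $\nu+1$. Hence $\|X_k\|\to\infty$ on an event whose probability is positive and independent of $k_0$.

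**Instability of the wedge.** Let $m=2$ and $s=(1,-y)$. Then $(Ts)_0=\tau\cos\theta-y$, and the normalized map is $y\mapsto(\tau-1)/(\tau\cos\theta-y)$. For $\tau>2/(1-\sin\theta)$ it has two fixed points $0<y_-<y_+$, with sum $\tau\cos\theta$ and product $\tau-1$. At $y_-$, its derivative is $y_-/y_+<1$, and $(Ts)_0=y_+>1$. A small interval around $y_-$ therefore satisfies (17). This completes b).

**Sharpness of $\tau\rho<2$.** Choose $\rho\in(2/\tau,\min(\bar\rho,1))$ so close to $2/\tau$ that $q=\tau\rho/2>1$ satisfies $\epsilon:=\tau-1-q^2>0$. Fix $\kappa\in(1,q)$, and take $m\ge4$ with $\tau\kappa^{1-m}<q-\kappa$.

Let $G_{j,j\pm1}=-\rho/2$, and let all other off-diagonal entries vanish. Then $G$ is positive definite and $\rho(\mathbb Z_m)=\rho$. Define $\mathcal K$ by $s_0=1$ and
$$\frac{\tau-1}q\le-s_{-1}\le\frac{\tau-1}\kappa,\qquad\epsilon q^{-i}\le-s_{-i}\le\tau\kappa^{-i}\quad(2\le i\le m-1).$$
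For $s\in\mathcal K$, using $s_1=s_{1-m}$, we have
$$(Ts)_0=q+s_1\in(\kappa,q),\qquad-(Ts)_{-1}=\tau-1,\qquad-(Ts)_{-2}=-s_{-1}-q\in[\epsilon/q,\ \tau/\kappa].$$
The remaining entries are $(Ts)_{-i-1}=s_{-i}$ for $2\le i\le m-2$. After division by $(Ts)_0$, all inequalities defining $\mathcal K$ hold strictly. So (17) holds, which proves a). ∎
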